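# Identifying, Selecting and Averaging Undirected Spatial Weights Matrices without Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many spatial weights matrices are obtained by row-normalizing a symmetric matrix of links. We call them undirected and show that they can be learned from outcomes alone. In a stable spatial autoregression with a nonzero spatial coefficient and equal error variances, the variance matrix of the outcomes identifies every undirected weights matrix through a convex program. With unknown unequal variances and a positive coefficient, identification holds if the inverse variance matrix has nonnegative row sums.

Our statistical results assume independent sub-Gaussian errors with equal variances, coefficients bounded away from $\pm1$, and a bounded ratio of largest to smallest degree. The loss is the squared Frobenius error in the coefficient times the weights matrix. With $n$ units and $T\ge1$ cross sections, a Mallows type criterion selects among $S$ undirected candidates within a constant factor of the best loss, plus $O(\sqrt{n\log S/T}+1)$. The true model may be directed if it is well conditioned. With no candidates and no sparsity, a semidefinite program estimates an undirected model with loss per unit $O(\sqrt{\log n/T})$. This is the minimax rate for $\log n\le T\le n^{2-\eta}$, $\eta>0$. Contiguity matrices of bounded degree are recovered exactly from order $\log n$ cross sections when the coefficient is bounded away from zero.

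JEL classification: C13; C21; C23

Keywords: Identification, Model Selection, Model Averaging, Spatial Weights Matrix, Minimax Rate

## 1 Introduction

The spatial autoregressive (SAR) model of Cliff and Ord (1973) describes how the outcome of each unit responds to those of its neighbors. The neighbors are recorded in a weights matrix $W$, which the researcher must usually supply. This paper asks whether the outcomes themselves determine $W$, and how many observations are needed to find it.

Zhang and Yu (2014) choose among candidate matrices, or average across them, with a criterion in the style of Mallows (1973). They prove asymptotic optimality for estimating the mean of the outcomes. The mean, however, is informative about $W$ only through the regressors. In their application to Chinese rice prices, the only regressor is an intercept. With row-normalized weights every candidate then has the correct mean, and $W$ must be learned from the dependence between outcomes. That application also has fewer periods (108) than units (121), so its sample variance matrix is singular.

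The main methods for estimating the whole of $W$ also rely on regressors or instruments (Ahrens and Bhattacharjee, 2015; Lam and Souza, 2020; de Paula et al., 2025). Without them, the variance matrix determines the structural equations only up to an orthogonal transformation. Bhattacharjee and Jensen-Butler (2013) remove this ambiguity by assuming that $W$ is symmetric; see also Beenstock and Felsenstein (2012) and Han et al. (2026). Rayas et al. (2022) estimate large sparse symmetric systems under a known error variance matrix and an incoherence condition. With equal error variances, Peters and Bühlmann (2014) identify systems without feedback. Drton et al. (2023) obtain generic results that allow cycles but exclude two-way links.

These results on variance matrices do not cover the standard specification, in which a contiguity or distance matrix is divided by its row sums. Such a matrix has two-way links, and it is asymmetric whenever two neighbors have different degrees. The degrees are themselves unknown. To our knowledge, its identification from the variance matrix has not been established.

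We prove this identification and determine the statistical rates that go with it. The starting point is an identity: a weighted squared distance from any undirected candidate to the true model is an affine function of the inverse variance matrix. It leads to a selection criterion that works on a single cross section. It also leads to a convex estimator that needs no list of candidates. For bounded degree ratios and the error conditions of Section 3, this estimator is consistent in loss per unit once $T/\log n\to\infty$. A separate argument gives identification under heteroskedasticity, subject to a sign condition.

Several ingredients are borrowed. The identity treats the SAR weights as the regression coefficients of a conditional autoregression (Besag, 1974). Its consequence in Theorem 1 is related to the extremal property of weighted orthogonalization (Carlson and Keller, 1957). Our pilot estimator uses score matching (Hyvärinen, 2005), and its correction is that of Janková and van de Geer (2015). Entrywise moment matching follows Cai et al. (2011).

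Section 2 treats identification, Section 3 selection, and Section 4 averaging over all weights matrices. Section 5 gives three examples and Section 6 concludes. The appendices contain the proofs.

## 2 Model and Identification

We observe $T\ge1$ cross sections of $n$ units,

$$y_t=\rho Wy_t+\alpha_t\mathbf 1+\epsilon_t,\qquad t=1,\dots,T. \tag{1}$$

The matrix $W$ is nonnegative, has zero diagonal, and has rows summing to one. We assume $|\rho|<1$, $E\epsilon_t=0$ and $\operatorname{Var}(\epsilon_t)=\sigma^2I$. Put $A=\rho W$ and $B=I-A$. For a given intercept $\alpha_t$, the mean of $y_t$ is a multiple of $\mathbf 1$ and its variance matrix is

$$\Omega=\sigma^2(B'B)^{-1}. \tag{2}$$

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the largest absolute column sum, and $\|\cdot\|_{\max}$ for the largest absolute entry. The symbol $\preceq$ denotes the semidefinite order.

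Call $W$ **undirected** if $W=D^{-1}\Gamma$, where $\Gamma$ is symmetric and nonnegative with zero diagonal, and $D$ is the diagonal matrix of degrees $d_i=\sum_j\Gamma_{ij}>0$. Its **degree ratio** is $\max_id_i/\min_id_i$. It is a **contiguity matrix** if the entries of $\Gamma$ are zeros and ones. Row-normalized rook, queen, distance band and exponential distance matrices are all undirected.

For undirected $W$, define

$$E=\frac{nD^{-1}}{\operatorname{tr}(D^{-1})},\qquad G=B^{-1}E,\qquad \|M\|_G^2=\operatorname{tr}(MGM'). \tag{3}$$

The matrix $G$ is a positive multiple of $(D-\rho\Gamma)^{-1}$, so it is symmetric. The matrix $D^{1/2}WD^{-1/2}$ is symmetric with spectrum in $[-1,1]$. Hence, if the degree ratio is at most $\kappa$,

$$\frac{1}{2\kappa}I\preceq\frac12E\preceq G\preceq\frac{E}{1-|\rho|}\preceq\frac{\kappa}{1-|\rho|}I. \tag{4}$$

**Lemma 1** *Let $W$ be undirected. For every real matrix $M$ with zero diagonal,*

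$$\operatorname{tr}\{G(I-M)'(I-M)\}=n+\|M-A\|_G^2. \tag{5}$$

**Theorem 1** *Let $W$ be undirected and let $\Omega$ be given by (2). Then $A=\rho W$ is the unique solution of the convex program*

$$\min_{M:\ \operatorname{diag}(M)=0}\ \big\|(I-M)\Omega(I-M)'\big\|, \tag{6}$$

*and the minimum is $\sigma^2$. Among undirected models, $\Omega$ therefore determines $\sigma^2$ and $\rho$, and it determines $W$ if $\rho\ne0$.*

Least squares minimizes the trace of the residual variance matrix and suffers from simultaneity bias. Theorem 1 says that minimizing its largest eigenvalue removes the bias exactly. No sparsity, genericity or degree bound is needed. If regressors are present, the result applies to the conditional variance matrix.

Theorem 1 uses the equality of the error variances. Under a sign condition, row normalization can take its place.

**Theorem 2** *Let $\Omega=B^{-1}\Sigma(B')^{-1}$, where $W$ is undirected, $0<\rho<1$, and $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ is positive definite. If $\Omega^{-1}\mathbf 1$ has nonnegative entries, no other triple $(\rho,W,\Sigma)$ of this kind gives the same $\Omega$.*

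This model has $n(n+1)/2$ free parameters, exactly as many as $\Omega$. The sign condition involves only $\Omega$, and is equivalent to $\rho\sum_iW_{ij}\sigma_i^{-2}\le\sigma_j^{-2}$ for all $j$. It holds, for example, if $\rho\, d_j\sigma_j^2\le d_i\sigma_i^2$ for all linked $i$ and $j$. From here on the error variances are equal.

## 3 Weights Matrix Selection and Its Rate Optimality

Fix $0<\bar\rho<1$ and $\kappa\ge1$. Let $\mathcal U$ be the set of matrices $\rho W$ with $|\rho|\le\bar\rho$ and $W$ undirected with degree ratio at most $\kappa$. Consider candidates $A_s=\rho_sW_s\in\mathcal U$ for $s=1,\dots,S$, where $S\ge2$. An unknown coefficient can be placed on a grid of mesh $n^{-1/2}$. This adds $O(\log n)$ to $\log S$ and moves each candidate by at most one in Frobenius norm.

Let $B_s$ and $G_s$ correspond to $A_s$. Applying Lemma 1 to the candidate, with $M$ equal to the true $A$, gives

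$$\sigma^2\operatorname{tr}(G_s\Omega^{-1})=n+\|A-A_s\|_{G_s}^2. \tag{7}$$

This is the counterpart of the Mallows identity when the target is the weights matrix. It holds even if the true $W$ is directed and unidentified.

To use (7) when $T$ is small, put $\Pi=I-\mathbf 1\mathbf 1'/n$ and

$$\widehat\Omega=\frac1T\sum_{t=1}^T\Pi y_ty_t'\Pi. \tag{8}$$

The projection removes the intercepts $\alpha_t$, which may be arbitrary common shocks. Let the pilot $\widehat\Theta$ minimize $\operatorname{tr}(\Psi^2\widehat\Omega)-2\operatorname{tr}(\Psi)$ over all positive multiples $\Psi$ of $B_1'B_1,\dots,B_S'B_S$. If $\widehat\Omega=0$, choose it arbitrarily. The criterion and the selected model are

$$\widehat C_s=\operatorname{tr}\{G_s(2\widehat\Theta-\widehat\Theta\widehat\Omega\widehat\Theta)\},\qquad \widehat s\in\arg\min_s\widehat C_s. \tag{9}$$

**Assumption 1** *The errors $\epsilon_{ti}$ are independent, with mean zero and variance $\sigma^2$, and the expectation of $\exp\{\epsilon_{ti}^2/(K_0\sigma)^2\}$ is at most 2.*

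**Assumption 2** *$\|B\|\le K_1$ and $\|B^{-1}\|\le K_1$.*

Assumption 1 allows nonnormal errors. Unit fixed effects can first be removed by differencing disjoint pairs of periods. Assumption 2 is the usual conditioning requirement, and members of $\mathcal U$ satisfy it with $K_1=2\sqrt\kappa/(1-\bar\rho)$. Below, $c$ and $C$ are positive constants that depend only on $\bar\rho,\kappa,K_0,K_1$ and any other quantities declared fixed.

**Theorem 3** *Let Assumptions 1 and 2 hold, with the true $W$ possibly directed. Put $\xi=\min_s\|A_s-A\|_F^2$ and let $x>0$.*

*(a) With probability at least $1-e^{-x}$,*

$$\|A_{\widehat s}-A\|_F^2\le C\left\{\xi+\sqrt{\frac{n(x+\log S)}{T}}+1\right\}. \tag{10}$$

*(b) Fix $k\ge1$ and $\rho_0>0$. If every $W_s$ is a contiguity matrix with degrees at most $k$ and every $|\rho_s|\ge\rho_0$, the square root in (10) can be replaced by $(x+\log S)/T$.*

Thus one cross section is enough to search $e^{o(n)}$ candidates with a remainder of $o(1)$ per unit. For general weights the square root cannot be improved, even when the list contains the truth.

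**Theorem 4** *Let $\kappa>1$ and let the errors be normal. If $S\ge2$ and $T(\log S)^3\le cn^3$, there are $A_1,\dots,A_S\in\mathcal U$ such that every estimator $\widehat A$ satisfies*

$$\max_s\ \Pr_{A_s}\left(\|\widehat A-A_s\|_F^2\ge c\sqrt{\frac{n\log S}{T}}\right)\ge\frac14.$$

The slow rate arises because a gradual change in degrees across space tilts the direction of influence while leaving the variance matrix almost unchanged. Section 5 makes this explicit.

## 4 Averaging over All Weights Matrices and Its Rate Optimality

Every row-normalized matrix is an average of the $(n-1)^n$ matrices that give each unit a single neighbor. Averaging over this list therefore means using no prior information about the links. We optimize directly over the averaged matrix. Define

$$\widehat J(\Psi)=\max_{i\ne j}\big\{(\widehat\Omega\Psi)_{ii}+|(\widehat\Omega\Psi)_{ji}|\big\},$$

and let $(\widehat A,\widehat\Psi)$ solve

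$$\min_{M,\ \Psi=\Psi'}\widehat J(\Psi)\quad\text{subject to}\quad \operatorname{diag}(M)=0,\quad (I-M)'(I-M)\preceq\Psi,\quad\|\Psi\|_1\le2(1+\kappa). \tag{11}$$

By a Schur complement, (11) is a semidefinite program of polynomial size. Its only tuning input is the bound $\kappa$. Linear constraints satisfied by the true $A$ can be added without affecting the results. For $\rho\ge0$, requiring $M$ to be nonnegative with equal row sums makes $\widehat A$ a multiple of an average of one-neighbor matrices.

**Theorem 5** *(a) Let $A\in\mathcal U$. For any matrix $\widehat\Omega$ used in (11), every solution satisfies*

$$\frac1n\|\widehat A-A\|_F^2\le16\kappa(1+\kappa)\,\frac{\|\widehat\Omega-\Omega\|_{\max}}{\sigma^2}. \tag{12}$$

*(b) Let $A\in\mathcal U$, let Assumption 1 hold, and let $\log n\le T\le n^2$. With $\widehat\Omega$ from (8), with probability at least $1-1/n$,*

$$\frac1n\|\widehat A-A\|_F^2\le C\sqrt{\frac{\log n}{T}}.$$

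*(c) Fix $0<\eta<1$. Let the errors be normal, $n\ge C$ and $\log n\le T\le n^{2-\eta}$. Every estimator has loss per unit at least $c\sqrt{\log n/T}$ with probability at least $1/4$ for some $A\in\mathcal U$. This remains true if (1) also contains $\beta x_t$, where $\beta/\sigma$ is fixed and the $x_t$ are observed independent $N(0,I)$ regressors, independent of the errors.*

Parts (b) and (c) give the minimax rate over $\mathcal U$, a class that includes dense networks. They also show that an exogenous regressor would not improve this rate. Part (a) is deterministic, so it can be combined with any entrywise bound on a variance estimator, including bounds for serially dependent data.

For contiguity matrices, every link can be recovered.

**Theorem 6** *Fix $k\ge1$ and $0<\rho_0\le\bar\rho$. Suppose that Assumption 1 holds, $W$ is a contiguity matrix with degrees at most $k$, and $\rho_0\le|\rho|\le\bar\rho$. There is an estimator, computed from one linear program and at most $C$ programs of the form (11), that equals $W$ with probability at least $1-1/n$ whenever $n\ge C$ and $T\ge C\log n$.*

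*Conversely, for even $n$, normal errors and $T\le c\log n$, every estimator fails with probability at least $1/4$ for some such model.*

## 5 Three Examples

The examples use normal errors, a fixed $\rho\ne0$, and $n$ units on a circle.

*Some restriction on direction is necessary.* Let each unit respond only to its left neighbor. Then $W$ is a permutation matrix and $B'B=BB'$. The reversed network $W'$ gives the same distribution of outcomes.

For the other two examples, take an integer $1\le\ell\le n/4$ and mark off $m=\lfloor n/(4\ell)\rfloor$ consecutive blocks of $4\ell$ units. Let $\varphi$ be piecewise linear with values $0,1,0,-1,0$ at $0,\ell,2\ell,3\ell,4\ell$. Given $|a|\le1/2$ and $\omega\in\{0,1\}^m$, put $b_i=a\omega_j\varphi(r)$ if $i$ is the $r$th unit of block $j$. Put $b_i=0$ outside the blocks. Define

$$W(b)_{i,i\pm1}=\frac{1\pm b_i}{2},\qquad \Theta(b)=\{I-\rho W(b)\}'\{I-\rho W(b)\},$$

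with all other weights zero. Then $\|W(b)-W(\tilde b)\|_F^2=\|b-\tilde b\|^2/2$. Appendix A.4 shows that $W(b)$ is undirected with degree ratio at most $e^{4|a|\ell}$, and that

$$\|\Theta(b)-\Theta(0)\|_F^2\le Cn\Big(\frac{a^2}{\ell^2}+a^4\Big),\qquad\|\Theta(b)-\Theta(-b)\|_F^2\le\frac{Cna^2}{\ell^2}. \tag{13}$$

It also relates these distances to Kullback–Leibler divergences.

*The bound on the degree ratio cannot be dropped.* Take $\ell=\lfloor n/4\rfloor$, $a=1/2$ and $\omega=1$. The column sums of $W(\pm b)$ are at most $1+1/(2\ell)$, so Assumption 2 holds for large $n$. The two models are at squared distance of order $n$, but by (13) their divergence is $O(T/n)$. Over all undirected models, no estimator is uniformly consistent in loss per unit when $T=o(n)$.

*The likelihood can rank candidates badly.* Let $4\ell$ divide $n$, let $T=1$, and let the truth be $\rho W(0)$. The first candidate is $\rho W(b)$ with $a=1/(2\ell)$ and all $\omega_j=1$. Its loss is of order $n/\ell^2$, and its divergence from the truth is $O(n/\ell^4)$.

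The second candidate has the same $\rho$ and symmetric weights alternating between $(1+h)/2$ and $(1-h)/2$, where $h=\ell^{-3/2}$. Its loss is of order $n/\ell^3$. For any value of its error variance, the $(i,i+1)$ entries of its inverse variance matrix alternate in the ratio $(1+h):(1-h)$. The true entries are constant, so its divergence is at least $cn/\ell^3$.

For large $\ell$, the expected log likelihood thus prefers the first candidate, whose loss is larger by a factor of order $\ell$. By Theorem 3, for large fixed $\ell$, criterion (9) selects the second with probability tending to one as $n\to\infty$.

## 6 Conclusion

With equal error variances and a nonzero spatial coefficient, an undirected row-normalized weights matrix is determined by the variance of the outcomes. Under bounded degree ratios and sub-Gaussian errors, such matrices can be selected from one cross section, or estimated without candidates from a short panel, at the optimal rates in the ranges stated above.

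Several limits remain. The oracle inequality (10) has a leading constant that need not equal one. Under heteroskedasticity we prove identification only, and we do not know whether the sign condition can be removed. The constants in the rates deteriorate as $\bar\rho\to1$, which matters for the rice price data, and those in Theorem 6 are not explicit. We have not studied the procedures numerically.

## Appendices

### A.1 Proofs of Lemma 1 and Theorem 1

Write $I-M=B+\Delta$, where $\Delta=A-M$ has zero diagonal. Since $BG=E$ is diagonal and $B$ has unit diagonal,

$$\operatorname{tr}\{(B+\Delta)G(B+\Delta)'\}=\operatorname{tr}(EB')+2\operatorname{tr}(E\Delta')+\|\Delta\|_G^2=n+\|\Delta\|_G^2.$$

This proves Lemma 1.

Let $\lambda$ be the objective in (6) at $M$. Then $\|(I-M)\Omega^{1/2}\|^2=\lambda$, so

$$(I-M)'(I-M)\preceq\lambda\Omega^{-1}=(\lambda/\sigma^2)B'B.$$

Taking traces against $G$ and using Lemma 1 on both sides gives

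$$n+\|M-A\|_G^2\le n\lambda/\sigma^2.$$

Since $G$ is positive definite, $\lambda>\sigma^2$ unless $M=A$. At $M=A$ the objective equals $\sigma^2$. Finally, $A\mathbf 1=\rho\mathbf 1$ determines $\rho$, and $W=A/\rho$ if $\rho\neq0$. ∎

### A.2 Proof of Theorem 2

Let $(\tilde\rho,\tilde W,\tilde\Sigma)$ give the same $\Omega$. Since $B^{-1}=\sum_{r\ge0}\rho^rW^r$, we have $\Omega_{ij}>0$ exactly when $i$ and $j$ lie in the same connected component. The two networks thus have the same components. Treating each separately, we may assume that both are connected.

Define

$$F=\Sigma^{-1/2}B,\qquad U=\Sigma^{-1/2}D^{-1},\qquad P=FU=U(D-\rho\Gamma)U.$$

Then $F'F=\Omega^{-1}$ and $(F\mathbf 1)_i=(1-\rho)F_{ii}$. The matrix $P$ is symmetric positive definite with nonpositive off-diagonal entries. Also $P=UF'$ and $P^2=U\Omega^{-1}U$.

Define $\tilde F,\tilde U,\tilde P$ in the same way. Rescale $\tilde\Gamma$ so that the smallest diagonal entry of $\Lambda=\tilde UU^{-1}=\operatorname{diag}(\lambda_j)$ is one. Let $i$ be any index with $\lambda_i=1$.

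*Step 1: diagonal entries.* Put $H=\Lambda^{-1}\tilde P\Lambda^{-1}$. Since $\tilde P^2=\Lambda P^2\Lambda$,

$$H^2\preceq H\Lambda^2H=P^2. \tag{A.1}$$

The matrix square root preserves the semidefinite order (Bhatia, 1997, Chapter V), so $H\preceq P$. The $i$th diagonal entry gives $\tilde F_{ii}\le F_{ii}$.

*Step 2: row sums.* Put $O=\tilde FF^{-1}$. Then

$$OP=\tilde FU=\tilde P\Lambda^{-1},\qquad\tilde PO=\tilde U\tilde F'\tilde FF^{-1}=\tilde UF'=\Lambda P.$$

Consequently $Y=(O-\Lambda^{-1})P^{-1}$ satisfies $\tilde PY+YP=\Lambda-\Lambda^{-1}$. Integrating the derivative of $e^{-u\tilde P}Ye^{-uP}$ gives

$$Y=\int_0^\infty e^{-u\tilde P}(\Lambda-\Lambda^{-1})e^{-uP}\,du.$$

Both exponentials have nonnegative entries, because $-P$ and $-\tilde P$ have nonnegative off-diagonal entries. Hence $Y$ has nonnegative entries. Moreover,

$$\tilde F\mathbf 1=(\Lambda^{-1}+YP)F\mathbf 1=\Lambda^{-1}F\mathbf 1+YU\Omega^{-1}\mathbf 1.$$

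The last term is nonnegative by assumption, so

$$(1-\tilde\rho)\tilde F_{ii}\ge(1-\rho)F_{ii}. \tag{A.2}$$

*Step 3: equality.* Step 1 and (A.2) give $\tilde\rho\le\rho$. Exchanging the two models gives $\tilde\rho=\rho$, and then $\tilde F_{ii}=F_{ii}$. The positive semidefinite matrix $P-H$ therefore has a zero $i$th diagonal entry, so its $i$th row vanishes. The $i$th diagonal entry of the equality in (A.1) now reads

$$\sum_jP_{ij}^2(\lambda_j^2-1)=0.$$

Thus $\lambda_j=1$ at every neighbor of $i$. By connectedness $\Lambda=I$. Hence $\tilde P=P$ and $\tilde F=F$. The diagonal of $F$ determines $\Sigma$, and then $F$ determines $W$. ∎

### A.3 Proof of Theorem 3

The selected index is invariant to the scale of the data, so take $\sigma=1$. Write $\Theta=\Omega^{-1}$ and $\Theta_s=B_s'B_s$, and let $*$ be an index attaining $\xi$. The eigenvalues of $\Theta$, $\Theta_s$ and $G_s$ lie in $[c,C]$, and $\|\Theta_*-\Theta\|_F^2\le C\xi$.

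*Step 1: concentration.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $z$ has independent centered entries with bounded sub-Gaussian norms, then $z'Vz$ is within $C(\sqrt u\|V\|_F+u\|V\|)$ of its mean with probability at least $1-2e^{-u}$.

Apply it to the stacked errors, noting that $\Pi y_t=\Pi B^{-1}\epsilon_t$. For any fixed symmetric $Q$ and $v=u/T$, with probability at least $1-2e^{-u}$,

$$|\operatorname{tr}\{Q(\widehat\Omega-\Pi\Omega\Pi)\}|\le C(\sqrt v\|Q\|_F+v\|Q\|). \tag{A.3}$$

The matrix $\Pi\Omega\Pi-\Omega$ has rank at most two and bounded norm. Hence $Z(Q)=\operatorname{tr}\{Q(\widehat\Omega-\Omega)\}$ satisfies

$$|Z(Q)|\le C\{\sqrt v\|Q\|_F+(v+1)\|Q\|\}. \tag{A.4}$$

The expression in braces is a norm of $Q$. In each space $\operatorname{span}(\Theta_r^2,\Theta_*^2)$, $r=1,\dots,S$, choose an Auerbach basis for this norm, that is, a basis of unit vectors whose coordinate functionals have norm one. Apply (A.4) to these at most $2S$ matrices and to the $S^2$ matrices $\Theta_r(G_s-G_*)\Theta_r$, with $u=x+\log(6S^2)$.

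With probability at least $1-e^{-x}$, and with $C$ doubled, (A.4) then holds throughout all these spans and for all multiples of the $S^2$ matrices. We work on this event. Note that $v\le5(x+\log S)/T$.

The loss is always at most $Cn$. Both claims therefore hold trivially unless $v+1\le c_0n$, where $c_0$ is a small constant. Assume this inequality.

*Step 2: the pilot.* By (A.4), $\operatorname{tr}(\Theta_r^2\widehat\Omega)\ge cn$ for every $r$. The optimal multiplier of $\Theta_r$ is $\operatorname{tr}(\Theta_r)/\operatorname{tr}(\Theta_r^2\widehat\Omega)$, so $\|\widehat\Theta\|\le C$. For symmetric $\Psi$,

$$\operatorname{tr}(\Psi^2\widehat\Omega)-2\operatorname{tr}\Psi=\operatorname{tr}\{(\Psi-\Theta)\Omega(\Psi-\Theta)\}-\operatorname{tr}\Theta+Z(\Psi^2).$$

Comparing $\widehat\Theta$ with $\Theta_*$ gives

$$c\|\widehat\Theta-\Theta\|_F^2\le C\xi+|Z(\widehat\Theta^2-\Theta_*^2)|\le C\big\{\xi+\sqrt v\,(\|\widehat\Theta-\Theta\|_F+\sqrt\xi)+v+1\big\}.$$

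It follows that $\|\widehat\Theta-\Theta\|_F^2\le C(\xi+v+1)$.

*Step 3: the criterion.* We have $2\widehat\Theta-\widehat\Theta\Omega\widehat\Theta=\Theta-(\widehat\Theta-\Theta)\Omega(\widehat\Theta-\Theta)$. By (7),

$$\widehat C_s=n+\|A-A_s\|_{G_s}^2-\operatorname{tr}\{G_s(\widehat\Theta-\Theta)\Omega(\widehat\Theta-\Theta)\}-Z(\widehat\Theta G_s\widehat\Theta).$$

Combining $\widehat C_{\widehat s}\le\widehat C_*$ with (4), (A.4) and Step 2 yields

$$\|A_{\widehat s}-A\|_F^2\le C\{\xi+v+1+\sqrt v\,\|G_{\widehat s}-G_*\|_F\}. \tag{A.5}$$

Since $\|G_{\widehat s}-G_*\|_F\le C\sqrt n$ and $v\le\sqrt{nv}$, part (a) follows.

*Step 4: contiguity matrices.* Suppose that $q$ units have different degrees under candidates $s$ and $r$. Each such unit has a link in one candidate that is absent from the other. Thus $\|A_s-A_r\|_F^2\ge q\rho_0^2/k^2$.

Also $\|D_s^{-1}-D_r^{-1}\|_F\le\sqrt q$. The normalizing factors $n/\operatorname{tr}(D^{-1})$ in (3) lie in $[1,k]$ and differ by at most $k^2q/n$. Hence $\|E_s-E_r\|_F\le2k^2\sqrt q$. From

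$$G_s-G_r=B_s^{-1}(A_s-A_r)B_r^{-1}E_s+B_r^{-1}(E_s-E_r)$$

we obtain $\|G_s-G_r\|_F\le C\|A_s-A_r\|_F$. The last term of (A.5) is then at most $C\sqrt v(\|A_{\widehat s}-A\|_F+\sqrt\xi)$. Solving the resulting quadratic inequality proves (b). ∎

### A.4 Derivation of Formula (13) and Tools for the Lower Bounds

*The circle.* Define link strengths $\gamma_i=\Gamma_{i,i+1}$ by $\gamma_0=1$ and $\gamma_i/\gamma_{i-1}=(1+b_i)/(1-b_i)$. The values of $b$ in the two halves of a block are opposite, so the product of these ratios over a block is one. The definition is therefore consistent around the circle, and row normalization gives $W(b)$.

The sum of $\varphi$ over the first half of a block is $\ell$, and $|\log\{(1+b_i)/(1-b_i)\}|\le4|b_i|$. All $\log\gamma_i$ thus lie in an interval of length $4|a|\ell$, which bounds the degree ratio as claimed.

Let $(Ry)_i=y_{i+1}-y_{i-1}$, $V=\operatorname{diag}(b)$ and $B_0=I-\rho W(0)$. Then $I-\rho W(b)=B_0-\rho VR/2$. Since $R'=-R$ and $R$ commutes with the symmetric matrix $B_0$,

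$$\Theta(b)=B_0^2-\frac\rho2\{(B_0V-VB_0)R+(VR-RV)B_0\}+\frac{\rho^2}4R'V^2R.$$

Each commutator has at most $2n$ nonzero entries, each bounded by $\max_i|b_{i+1}-b_i|\le|a|/\ell$. The last term has squared Frobenius norm at most $na^4$ and is even in $b$. This proves (13).

*Divergences.* In the lower bounds take normal errors, $\sigma=1$ and $\alpha_t=0$. The divergence between two models is $\frac T2\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Omega^{1/2}\tilde\Omega^{-1}\Omega^{1/2}$. If both models satisfy Assumption 2, these lie in $[c,C]$, so

$$\mathrm{KL}\le CT\|B'B-\tilde B'\tilde B\|_F^2\le CT\|A-\tilde A\|_F^2. \tag{A.6}$$

If $\tilde\Omega$ is rescaled arbitrarily, we still have $\mathrm{KL}\ge cT\min\{n,\|\Omega^{-1}-\tilde\Omega^{-1}\|_F^2\}$, as used in Section 5. Indeed, the $\lambda_i$ stay within a constant factor of one another. Either they all exceed two, or they are all bounded and $\lambda_i-1-\log\lambda_i\ge c(\lambda_i-1)^2$.

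*Testing.* Suppose that $N\ge2$ distributions satisfy

$$\mathrm{KL}(P_j\|P_1)\le(\log N)/20\quad\text{for all }j. \tag{A.7}$$

Then every rule for guessing $j$ errs with probability at least $1/4$ for some $j$. This follows from Fano's inequality for $N\ge3$ and Pinsker's for $N=2$ (Tsybakov, 2009, Chapter 2). If the corresponding matrices have pairwise squared distances at least $4r$, every estimator therefore has squared error at least $r$ with probability at least $1/4$ for some $j$.

### A.5 Proof of Theorem 4

Use the construction of Section 5 with

$$\rho=\bar\rho,\qquad \ell=\lceil(Tn/\log S)^{1/4}\rceil,\qquad a=a_0/\ell,$$

where $0<a_0\le\min\{1/2,(\log\kappa)/4\}$. All the resulting models lie in $\mathcal U$. For small enough $c$, the condition $T(\log S)^3\le cn^3$ gives $\ell\le2(Tn/\log S)^{1/4}$ and $m\ge n/(8\ell)\ge8\log_2S$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), $\{0,1\}^m$ contains at least $2^{m/8}$ words, including zero, with pairwise Hamming distances at least $m/8$. Choose $S$ of them, with zero first. Since $\sum_r\varphi(r)^2\ge\ell$, the corresponding matrices satisfy

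$$\|A_s-A_{s'}\|_F^2\ge\frac{\bar\rho^2a^2\ell m}{16}\ge ca_0^2\sqrt{\frac{n\log S}{T}}\qquad(s\neq s').$$

By (13) and (A.6), every divergence to the first model is at most $CTna_0^2/\ell^4\le Ca_0^2\log S$. Taking $a_0$ small gives (A.7). ∎

### A.6 Proof of Theorem 5

*(a)* Put $\delta=\|\widehat\Omega-\Omega\|_{\max}$ and $K=2(1+\kappa)$. Let $J$ be $\widehat J$ with $\Omega$ in place of $\widehat\Omega$. On the feasible set, $|\widehat J-J|\le2K\delta$.

The column sums of $W$ are at most $\kappa$, so $\|B'B\|_1\le K$. Thus $(A,B'B)$ is feasible, and $J(B'B)=\sigma^2$. It follows that

$$J(\widehat\Psi)\le\sigma^2+4K\delta.$$

Next, $\sigma^2G\Omega^{-1}=GB'B=EB$. By Lemma 1 and feasibility,

$$
\begin{aligned}
\sigma^2(n+\|\widehat A-A\|_G^2)&\le\sigma^2\operatorname{tr}(G\widehat\Psi)=\operatorname{tr}(EB\Omega\widehat\Psi)\\
&=\sum_iE_{ii}\Big\{(\Omega\widehat\Psi)_{ii}-\sum_{j\ne i}A_{ij}(\Omega\widehat\Psi)_{ji}\Big\}\le nJ(\widehat\Psi).
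\end{aligned}
$$

The last step uses $\sum_j|A_{ij}|\le1$ and $\operatorname{tr}E=n$. Hence $\|\widehat A-A\|_G^2\le4Kn\delta/\sigma^2$, and (4) gives (12).

*(b)* Apply (A.3) to each entry with $u=\log(2n^3)$, and take a union bound. For the bias, note that $DW^r$ is symmetric for every $r\geq0$, so the column sums of $W^r$ are at most $\kappa$. Therefore $\|\Omega\|_1\le\sigma^2\kappa/(1-\bar\rho)^2$ and $\|\Pi\Omega\Pi-\Omega\|_{\max}\le3\|\Omega\|_1/n$. For $T\ge\log n$ we obtain, with probability at least $1-1/n$,

$$\delta\le C\sigma^2\big(\sqrt{\log n/T}+1/n\big). \tag{A.8}$$

For $T\le n^2$ the second term is absorbed by the first, and (b) follows from (a).

*(c)* Let $k=\lceil C_1\sqrt{T/\log n}\rceil$, with $C_1\ge1$ to be chosen, and let $m=\lfloor(n-2)/(2k)\rfloor$. For large $n$, $km\ge n/4$ and $\log\{m/(4e)\}\ge(\eta/4)\log n$.

Form two sides, each consisting of $k$ groups of $m$ units. Join each of the $k^2$ pairs of opposite groups by a perfect matching, and give every link weight $1/k$. Join the remaining units, of which there are at least two, in a fixed complete graph with equal weights summing to one in each row. The resulting $W$ is symmetric, so $\bar\rho W\in\mathcal U$.

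A uniform random matching contains $j$ prescribed disjoint links with probability $(m-j)!/m!\le(e/m)^j$. A random network of this form thus shares at least half of the $k^2m$ matching links of a given one with probability at most

$$2^{k^2m}(e/m)^{k^2m/2}=(4e/m)^{k^2m/2}.$$

Greedy selection gives $N$ networks, any two sharing fewer than half of these links, with $\log N\ge\eta nk(\log n)/32$. Any two of them satisfy

$$\frac{\bar\rho^2n}{2k}\le\|A-\tilde A\|_F^2\le\frac{2n}{k}.$$

By (A.6), their divergences are at most $CTn/k$, so (A.7) holds if $C_1$ is large. Since $1/k\ge c\sqrt{\log n/T}$, the claim follows.

With the regressor, each divergence increases by $\frac12T\beta^2\|(\tilde B-B)B^{-1}\|_F^2\le CTn/k$, and the same argument applies. ∎

### A.7 Proof of Theorem 6

Take $\kappa=k$, with $K_1$ as in Section 3. By (A.8), with probability at least $1-1/n$, the ratio $\delta/\sigma^2$ is below any prescribed constant once $n$ and $T/\log n$ are large enough. We work on this event.

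*Step 1: an entrywise estimate.* Put $\tau=\operatorname{tr}(\widehat\Omega)/n$. Then $\theta=\tau/\sigma^2$ lies in $[K_1^{-2}/2,\,2K_1^2]$. Define $\Theta=\tau\Omega^{-1}=\theta B'B$, so that $\|\Theta\|_1\le K_2=4K_1^2(1+k)$.

Let $\Psi$ minimize $\|\widehat\Omega\Psi/\tau-I\|_{\max}$ subject to $\|\Psi\|_1\le K_2$. This is a linear program. Comparison with $\Theta$ gives $\|\Omega\Psi/\tau-I\|_{\max}\le2K_2\delta/\tau$. Multiplying on the left by $\Theta$,

$$\|\Psi-\Theta\|_{\max}\le2K_2^2\delta/\tau. \tag{A.9}$$

*Step 2: uniform separation.* The pair $z=(\theta,\rho)$ lies in a fixed compact set $\mathcal Z$ on which $\theta>0$ and $\rho_0\le|\rho|\le\bar\rho$. Write $\Theta(W,z)=\theta(I-\rho W)'(I-\rho W)$. Because degrees are at most $k$, each entry of this matrix is $f(z)$ for some $f$ in a finite set $\mathcal F$ of polynomials that depends only on $k$.

For distinct contiguity matrices $W$ and $\tilde W$ in the class, the function

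$$(z,\tilde z)\mapsto\|\Theta(W,z)-\Theta(\tilde W,\tilde z)\|_{\max}$$

is continuous on $\mathcal Z^2$, and is positive by Theorem 1. It depends on the two matrices only through the subset of $\mathcal F\times\mathcal F$ formed by their corresponding entries. There are finitely many such subsets. Hence all these functions are at least some $g_0>0$ that does not depend on $n$.

*Step 3: rounding.* For $z\in\mathcal Z$, choose $0<g(z)\le g_0$ no larger than any nonzero gap between the values $f(z)$, $f\in\mathcal F$. Take an open neighborhood of $z$ on which every $f$ differs from $f(z)$ by less than $g(z)/4$. Finitely many of these neighborhoods cover $\mathcal Z$. Call their centers $z_1,\dots,z_L$; they do not depend on $n$. By (A.9), we may assume that $\|\Psi-\Theta\|_{\max}<\min_lg(z_l)/4$.

For each $l$, round every entry of $\Psi$ to the nearest value $f(z_l)$, $f\in\mathcal F$. If the result is symmetric positive definite, solve (11) with its inverse in place of $\widehat\Omega$. Keep the output if its support defines a contiguity matrix $W_l$ in the class with $\|\Theta(W_l,z_l)-\Psi\|_{\max}\le g_0/2$. The estimator is any output that is kept.

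Suppose that the neighborhood of $z_l=(\theta_l,\rho_l)$ contains the true $z$. Then rounding gives exactly $\Theta(W,z_l)$. By Theorem 5(a), program (11) returns $\rho_lW$, and this output is kept. Conversely, any output that is kept satisfies $\|\Theta(W_l,z_l)-\Theta\|_{\max}<g_0$, so $W_l=W$ by Step 2.

*Step 4: the lower bound.* For even $n$ there are at least $(n/2)!$ perfect matchings. With $\rho=\bar\rho$, their divergences are at most $CTn$ by (A.6). Condition (A.7) therefore holds when $1\le T\le c\log n$ and $c$ is small. ∎

## References

Ahrens, A. & A. Bhattacharjee (2015). Two-step Lasso estimation of the spatial weights matrix. *Econometrics* 3, 128-155.

Beenstock, M. & D. Felsenstein (2012). Nonparametric estimation of the spatial connectivity matrix using spatial panel data. *Geographical Analysis* 44, 386-397.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B* 36, 192-236.

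Bhatia, R. (1997). *Matrix Analysis.* Springer, New York.

Bhattacharjee, A. & C. Jensen-Butler (2013). Estimation of the spatial weights matrix under structural constraints. *Regional Science and Urban Economics* 43, 617-634.

Cai, T., W. Liu & X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* 106, 594-607.

Carlson, B.C. & J.M. Keller (1957). Orthogonalization procedures and the localization of Wannier functions. *Physical Review* 105, 102-103.

Cliff, A.D. & J.K. Ord (1973). *Spatial Autocorrelation.* Pion, London.

de Paula, Á., I. Rasul & P.C.L. Souza (2025). Identifying network ties from panel data: Theory and an application to tax competition. *Review of Economic Studies* 92. arXiv:1910.07452.

Drton, M., B. Hollering & J. Wu (2023). Identifiability of homoscedastic linear structural equation models using algebraic matroids. arXiv:2308.01821.

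Han, Y., R.T. Rajan & G. Leus (2026). A covariance matching approach to graph topology identification. arXiv:2601.15999.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6, 695-709.

Janková, J. & S. van de Geer (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics* 9, 1205-1229.

Lam, C. & P.C.L. Souza (2020). Estimation and selection of spatial weight matrix in a spatial lag model. *Journal of Business & Economic Statistics* 38, 693-710.

Mallows, C.L. (1973). Some comments on $C_p$. *Technometrics* 15, 661-675.

Peters, J. & P. Bühlmann (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101, 219-228.

Rayas, A., R. Anguluri & G. Dasarathy (2022). Learning the structure of large networked systems obeying conservation laws. arXiv:2206.07083.

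Rudelson, M. & R. Vershynin (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Zhang, X. & J. Yu (2014). Spatial weights matrix selection and model averaging for spatial autoregressive models. Working paper. Revised version in *Journal of Econometrics* 203 (2018), 1-18.
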